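# Global Linear Convergence of Sparse Kalman Estimates of Covariance from High Frequency Data with Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kalman Expectation Conditional Maximization (KECM) algorithm of Ho and Xin estimates a covariance matrix from noisy, asynchronous prices that contain jumps. Its known guarantee is that limit points are stationary. This does not say which stationary point is found, or how quickly.

We answer both questions for the Laplace jump prior. Suppose that the data follow the jump model and the prior is suitably scaled. Then, with high probability, the algorithm converges geometrically to the same posterior mode from every starting point in any prescribed compact range. When the gaps between trades are bounded, the rate is independent of the sample size and a fixed fraction of the returns may contain jumps. For sparser jumps the iterates are asymptotically as accurate as an oracle that knows the jumps, and large jumps are located exactly. We also show that the *global* posterior mode is a different point, whose covariance collapses to zero.

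## 1 Introduction

Portfolio weights are sensitive to errors in the covariance matrix of asset returns. High frequency prices supply many observations for estimating this matrix. However, they are recorded at different times for different assets, they carry microstructure noise, and they occasionally jump.

The first two difficulties can be handled by treating the efficient prices as hidden states and combining a Kalman smoother with the EM algorithm [8, 22]. Ho and Xin [11] added a sparse jump vector to this model and proposed the KECM algorithm. Building on [18, 24], they proved that its iterates are bounded and that every limit point is a stationary point of the log posterior [11, Appendix C]. They left global convergence open.

Later work has strengthened guarantees of this kind in several ways. Stationarity has been extended to a Kalman-based EM algorithm with discrete parameters [13]. The Kurdyka–Łojasiewicz (KL) inequality gives convergence of the whole sequence for descent methods [3] and for EM [19]. Damped reweighted $\ell_1$ methods are known to avoid strict saddles [4]. None of these results says whether the limit is close to the truth.

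Statistical analyses of EM do address that question. The general theory requires a start near the solution [5, 17], while global results are available for particular models with independent samples [9, 25]. For linear covariance models with independent replicates, Zwiernik, Uhler and Richards [26] showed that ascent methods succeed when started in a region where the likelihood is concave. In the high frequency literature, efficient estimators without jumps are studied in [6, 20, 22], and a jump robust estimator in [14]. These papers allow more general price dynamics than we do, but their limit theorems concern an estimator rather than the EM iterates.

In this paper we analyze the KECM iterates themselves, computed from a single dependent sample with unknown drift, covariance, noise variances and jumps. Our main result, Theorem 2, identifies their limit, bounds its error, and gives a geometric rate that holds from the first iteration. The start need not be near the truth. To our knowledge no result of this kind was available for KECM. Theorem 3 shows that one cannot ask instead for convergence to the global mode, because that mode is inconsistent.

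The paper is arranged as follows. Sections 2 and 3 describe the model and the algorithm. Section 4 states the results and Section 5 concludes. The proofs are in the appendix.

## 2 High Frequency Return Model

### 2.1 Prices and Observations

The efficient log prices of $N$ assets satisfy
$$X(t)=X(t-1)+D+J(t)+V(t),\qquad 2\le t\le T,$$
where $V(t)\sim\mathcal N(0,\Gamma)$ and $X(1)\sim\mathcal N(\mu,K)$, with $\mu$ and $K\succ0$ known. Asset $i$ is observed on a fixed nonempty set of times $\mathcal T_i$:
$$y_i(t)=X_i(t)+W_i(t),\qquad W_i(t)\sim\mathcal N(0,\sigma_i^2).$$
All these Gaussian variables are independent. Let $M_i=|\mathcal T_i|$ and $M=\sum_iM_i$. An observation is indexed by $a=(i,t)$ with $t\in\mathcal T_i$.

As in [11, Section 5.2], the algorithm fits a jump only where a price is observed. Thus $J$ is a vector in $\mathbb R^M$ whose entries at $t=1$ are fixed at zero. Derivatives in $J$ refer to the remaining entries. We write
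$$\psi=(D,\Gamma,\sigma_1^2,\dots,\sigma_N^2),\qquad \theta=(\psi,J),\qquad \|\theta\|_T^2=T|\psi|^2+\|J\|^2,$$
where $|\psi|$ and $\|J\|$ are Euclidean norms.

### 2.2 Distribution of the Observed Returns

For $a=(i,t)$ let $t^-$ be the previous element of $\mathcal T_i\cup\{0\}$. Put $n_a=t-t^-$ and $z_a=y_i(t)-y_i(t^-)$, with $y_i(0)=\mu_i$. Let $U(1)=X(1)-\mu$ and $U(t)=X(t)-X(t-1)$. Then $z=AU+BW$, where
$$(AU)_a=\sum_{t^-<\tau\le t}U_i(\tau),\qquad (BW)_a=W_i(t)-W_i(t^-),\qquad W_i(0)=0.$$
Note that $AA^T=\Lambda:=\operatorname{diag}(n_a)\succeq I$ and $\|B\|\le2$. With $GD=A(0,D,\dots,D)$, the vector $z$ is normal with mean $GD+J$ and covariance
$$S=S(\psi)=A\operatorname{diag}(K,\Gamma,\dots,\Gamma)A^T+B\operatorname{diag}(\sigma_i^2)B^T. \tag{1}$$
The matrix $S$ is affine in $\psi$. Up to a constant, the negative log-likelihood is
$$f(\theta)=\tfrac12\log\det S+\tfrac12r^TS^{-1}r,\qquad r=z-GD-J.$$

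### 2.3 Priors and Posterior

The conjugate priors of [11] on $\psi$ contribute
$$\pi(\psi)=\frac{|D-\bar D|^2}{2\sigma_D^2}+\frac\nu2\log\det\Gamma+\frac12\operatorname{tr}(W_o\Gamma^{-1})+\sum_i\Big((\alpha_o+1)\log\sigma_i^2+\frac{\beta_o}{\sigma_i^2}\Big),$$
where $W_o\succ0$ and $\sigma_D,\nu,\alpha_o,\beta_o>0$. The choice $\nu=\eta+N+1$ gives the inverse Wishart prior with $\eta$ degrees of freedom, and $\nu=\eta$ gives the covariance update printed in [11]. The function $\pi$ is bounded below.

Each $J_a$ has a Laplace prior with rate $\lambda_a$, and $\lambda_a^{-1}$ is inverse gamma with parameters $\alpha_\lambda,\beta_\lambda$. Set
$$\beta=\beta_\lambda,\qquad \lambda=(\alpha_\lambda+2)/\beta_\lambda .$$
Given $J$, the posterior is maximized by
$$\lambda_a=\frac{\lambda\beta}{\beta+|J_a|}. \tag{2}$$
After this substitution the negative log posterior is, up to a constant,
$$F(\theta)=f(\theta)+\pi(\psi)+P(J),\qquad P(J)=\lambda\beta\sum_a\log(1+|J_a|/\beta).$$
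We call $\theta$ *stationary* if $\nabla_\psi F=0$ and $0\in\partial_JF$. With the weights (2) attached, these are the stationary points considered in [11].

## 3 The KECM Iteration

### 3.1 E-step

At the iterate $\theta^{(k)}$ the Kalman smoother returns the conditional mean $\bar U(t)$ and covariance $\Sigma(t)$ of $U(t)$. It also returns
$$\tau_i=2\beta_o+\sum_{t\in\mathcal T_i}\mathbb E\big[(y_i(t)-X_i(t))^2\mid y,\theta^{(k)}\big].$$
Put $m_0=T-1+\nu$, $m_i=M_i+2\alpha_o+2$, and
$$\mathcal W(D,J)=W_o+\sum_{t=2}^T\Big(\Sigma(t)+(\bar U(t)-D-J(t))(\bar U(t)-D-J(t))^T\Big).$$
Let $\lambda_a^{(k)}$ be the weights (2) at $J^{(k)}$. The surrogate objective is
$$\begin{aligned}\mathcal G_k(\theta)={}&\frac{m_0}2\log\det\Gamma+\frac12\operatorname{tr}\big(\Gamma^{-1}\mathcal W(D,J)\big)+\sum_i\Big(\frac{m_i}2\log\sigma_i^2+\frac{\tau_i}{2\sigma_i^2}\Big)\\&+\frac{|D-\bar D|^2}{2\sigma_D^2}+\sum_a\lambda_a^{(k)}|J_a|+\text{const}.\end{aligned}$$
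The EM inequality and concavity of the logarithm give $F\le\mathcal G_k$, with equality at $\theta^{(k)}$. By Fisher's identity, the smooth part of $\mathcal G_k$ has the same gradient as $f+\pi$ at $\theta^{(k)}$.

### 3.2 Conditional M-steps

The next iterate minimizes $\mathcal G_k$ in turn over $D$, $\Gamma$, the noise variances, and $J$. In particular,
$$\Gamma^{(k+1)}=\mathcal W(D^{(k+1)},J^{(k)})/m_0,\qquad \sigma_i^{2,(k+1)}=\tau_i/m_i .$$
The weights are then recomputed by (2). This is Algorithm 1 of [11], with no damping or projection added.

## 4 Convergence Results

### 4.1 Arbitrary Data

We first record that convergence of the whole sequence needs no statistical assumption. This is a standard application of the KL method [3].

**Theorem 1.** *For every data set and every starting point, the KECM sequence has finite length and converges to a stationary point.*

### 4.2 Data from the Jump Model

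Fix any $R\ge1$ and define
$$\mathcal K_R=\{\psi:\ |D|\le R,\ \ R^{-1}I\preceq\Gamma\preceq RI,\ \ R^{-1}\le\sigma_i^2\le R\}.$$
The *gaps* of asset $i$ are the differences between consecutive elements of $\{0\}\cup\mathcal T_i\cup\{T+1\}$. Let $H$ be the largest gap of any asset.

**Assumption A.** For each asset, the cubes of the gaps sum to at most $RT$.

Bounded gaps satisfy this assumption. So does independent sampling with a fixed trading probability, with probability tending to one and with $H=O(\log T)$.

**Assumption B.** The data are $z=GD^*+J^*+\xi$, where $\xi\sim\mathcal N(0,S(\psi^*))$ and $\psi^*\in\mathcal K_R$. The vector $J^*$ has at most $s$ nonzero entries, and $\|J^*\|^2\le RT$.

Here $J^*_a$ is the total jump in $(t^-,t]$, so the true jumps may occur between trades. Their quadratic variation may be of the same order as that of the diffusion.

Write $f^0(\psi)=f(\psi,J^*)$. The *oracle estimate* $\hat\psi^0$ is the minimizer of $f^0+\pi$ over $\mathcal K_{2R}$. It is the estimate obtained when the true jumps are removed from the prices.

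**Theorem 2.** *There is a constant $C_*$, depending only on $N,R,K$ and the hyperparameters in $\pi$, with the following property. Let Assumptions A and B hold, put $Q=(2H)^{C_*}$, and suppose that*
$$\lambda\ge Q,\qquad \beta\ge Q\lambda,\qquad u\ge1,\qquad Q(s\lambda^2+u)\le T. \tag{3}$$
*Then, with probability at least $1-e^{-u}$, the following hold simultaneously for all $J^*$ allowed by Assumption B.*

1. *$F$ has exactly one stationary point $\hat\theta=(\hat\psi,\hat J)$ with $\hat\psi\in\mathcal K_{2R}$. It is a strict local mode of the posterior.*

2. *For every $\psi^{(0)}\in\mathcal K_R$, the iterates started at $(\psi^{(0)},0)$ satisfy*
$$|\psi^{(k)}-\hat\psi|+T^{-1/2}\|J^{(k)}-\hat J\|\le Qe^{-k/Q}\qquad\text{for all }k\ge0.$$

3. *The limit satisfies*
$$|\hat\psi-\psi^*|\le Q\Big(\sqrt{\frac uT}+\frac{s\lambda^2}T+e^{-\lambda^2/Q}\Big),\qquad |\hat\psi-\hat\psi^0|\le Q\Big(\frac{s\lambda^2+u}T+e^{-\lambda^2/Q}\Big).$$

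4. *If also $\lambda^2\ge Q(u+\log T)$ and every nonzero $|J_a^*|$ is at least $Q\beta$, then $\operatorname{supp}J^{(k)}=\operatorname{supp}\hat J=\operatorname{supp}J^*$ for all $k\ge Q\log T$.*

**Remark.** The event in Theorem 2 depends only on $\xi$. The starting value may therefore depend on the data, and the jumps may depend on the noise. If $H$ is bounded, $Q$ is a constant. One may then take $s=\epsilon T$ for small fixed $\epsilon$ and $\lambda^2=Q^2\log(1/\epsilon)$, which gives an error of order $T^{-1/2}+\epsilon\log(1/\epsilon)$.

For sparser jumps no asymptotic accuracy is lost. Let $\mathcal I_T$ be the Fisher information for $\psi$ at $\psi^*$ in the model without jumps.

**Corollary.** *Let $T\to\infty$ under Assumptions A and B, with $H=T^{o(1)}$ and $s\le T^{1/2-\epsilon}$ for some $\epsilon>0$. Take $\lambda=Q\sqrt{\log T}$, $\beta=Q\lambda$ and $k_T\ge Q\log T$. Then, for any starting values as in Theorem 2,*
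$$\mathcal I_T^{1/2}\big(\psi^{(k_T)}-\psi^*\big)\Rightarrow\mathcal N(0,I).$$

### 4.3 The Global Posterior Mode

The conclusion of [11] suggests using several initializations to get closer to the global mode. In large samples, reaching that mode would ruin the estimate.

**Theorem 3.** *Let Assumption A hold and suppose that $z^T\Lambda^{-1}z\le R'T$. There is a constant $C$, depending only on $N,R,R',K$ and the hyperparameters in $\pi$, such that for $T\ge C$ and all $\lambda,\beta>0$, every global minimizer of $F$ satisfies*
$$\operatorname{tr}\Gamma\le e^{C(1+\lambda)}/T .$$
*Global minimizers exist and are fixed points of KECM.*

The hypothesis on $z$ holds on the event of Theorem 2. Hence the global mode has $\Gamma\to0$ whenever $\lambda=o(\log T)$. This includes fixed hyperparameters, and also the tuning of the Corollary when $H$ is bounded. In the latter case KECM is efficient while the global mode is inconsistent. In particular, some restriction on the starting point in Theorem 2 is necessary.

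## 5 Conclusion

We have shown that KECM with a suitably scaled Laplace prior converges geometrically, from an arbitrary compact range of starting values, to one statistically accurate local mode. A region of low posterior density separates that mode from the degenerate global one.

Theorem 2 treats fixed $N$, Gaussian innovations, and noise comparable in size to a one-step return. Its constants are not explicit, so it does not certify the numerical hyperparameters used in [11]. The spike and slab algorithm and the case of growing $N$ remain open.

# APPENDIX

Constants $C,c>0$ depend only on $N,R,K$ and the hyperparameters in $\pi$. We write $C_H$ for a quantity of the form $(2H)^C$ and $c_H$ for its reciprocal. All of these may change from line to line. The exponent $C_*$ is chosen last, so $Q$ and $T\ge Q$ exceed any $C_H$ that occurs. Assumption A and Hölder's inequality give $M_i\ge cT$.

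## A Likelihood without Jumps

Write $S^*=S(\psi^*)$ and $d=G(D-D^*)$. By (1), $c\Lambda\preceq S^*\preceq C\Lambda$. Define
$$\bar f(\psi)=\mathbb Ef^0(\psi)=\tfrac12\log\det S+\tfrac12\operatorname{tr}(S^{-1}S^*)+\tfrac12d^TS^{-1}d .$$

**Lemma 1.** *For every $C_1$ there is a number $b$, independent of $T$ and $H$, such that the following holds for $T\ge b$. If $\Gamma\succ0$, all $\sigma_i^2\ge0$, and $\bar f(\psi)\le C_1T$, then*
$$|D|<b,\qquad b^{-1}I\prec\Gamma\prec bI,\qquad \sigma_i^2<b .$$

*Proof.* In this proof constants may depend on $C_1$. Let $\mu_j$ be the eigenvalues of $S$ relative to $S^*$, and let $\varphi(x)=\log x+1/x-1\ge0$. Since $\bar f(\psi^*)\ge-CT$,
$$\sum_j\varphi(\mu_j)+d^TS^{-1}d=2\big(\bar f(\psi)-\bar f(\psi^*)\big)\le CT. \tag{4}$$

Asset $i$ has $cT$ observations with $n_a\le C$, none of them its first and no two consecutive. On these coordinates $S$ is diagonal with entries $n_a\Gamma_{ii}+2\sigma_i^2$, and $S^*$ is diagonal with bounded entries. By the min-max principle, $cT$ of the $\mu_j$ are at least $c(\Gamma_{ii}+\sigma_i^2)$. Thus (4) bounds $\Gamma$ and $\sigma_i^2$ from above. It follows that $S\preceq C\Lambda$. Hence $d^TS^{-1}d\ge cT|D-D^*|^2$, which bounds $D$.

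Now let $\gamma$ be the least eigenvalue of $\Gamma$, with unit eigenvector $v$. Fix a large integer $\ell\le T$ and put $p=\lfloor T/\ell\rfloor$. The sequences
$$h_j(t)=\sqrt{2/T}\,\sin\big(\pi j(t-1)/T\big),\qquad 1\le j\le p,$$
are orthonormal on $\{1,\dots,T\}$ and vanish at $t=1$ and $t=T+1$. Their increments are at most $C/(\ell\sqrt T)$.

For $h$ in their span, set $x_{(i,t)}=v_ih(t)$. Then $(A^Tx)_i(\tau)=v_ih(\tau^+)$, where $\tau^+$ is the first element of $\mathcal T_i\cup\{T+1\}$ not before $\tau$. Each entry of $B^Tx$ is $v_i$ times the change of $h$ across a gap, up to sign. By Assumption A, the quadratic form
$$\mathcal R(h)=\|A^Tx-h\otimes v\|^2+\|B^Tx\|^2$$
satisfies $\mathcal R(h_j)\le C/\ell^2$. Its trace is thus at most $Cp/\ell^2$. Consequently $\mathcal R(h)\le2C\|h\|^2/\ell^2$ on a subspace of dimension at least $p/2$. On that subspace, for large $\ell$,
$$x^TSx\le(2\gamma+C/\ell^2)\|h\|^2,\qquad x^TS^*x\ge c\|A^Tx\|^2\ge c\|h\|^2 .$$
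If $\gamma\le\ell^{-2}$, then at least $p/2$ of the $\mu_j$ are at most $C/\ell^2$. This gives $\sum_j\varphi(\mu_j)\ge cT\ell$, which contradicts (4) once $\ell$ is a large enough constant. ∎

Since $u\le T$ and $\xi^TS^{*-1}\xi$ is $\chi^2_M$, the event
$$\xi^T\Lambda^{-1}\xi\le CT \tag{5}$$
has probability at least $1-e^{-u}/4$. Also $0\le\log\det\Lambda\le NT$. On the event (5), therefore, $z^T\Lambda^{-1}z\le CT$, and every starting point in Theorem 2 satisfies $F(\theta^{(0)})\le C_0T$ with $C_0$ independent of $H$.

We now fix $b\ge2R$ by applying Lemma 1 with $C_1=C_0+1$, and set
$$\mathcal K=\{\psi:\ |D|\le b,\ \ b^{-1}I\preceq\Gamma\preceq bI,\ \ 0\le\sigma_i^2\le b\}.$$
This set includes zero noise variances. The functions $f$, $f^0$ and $\bar f$ are smooth on all of it. Statements that involve $\pi$ refer to its points with all $\sigma_i^2>0$.

The identity in the next lemma is the one underlying Anderson's scoring method [1]; see also [2] for a related uniqueness argument.

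**Lemma 2.** *On $\mathcal K$ we have $cI\preceq S\preceq C_HI$. The derivatives of $S^{-1}$ up to order three, and the inverses of principal submatrices of $S$, have $\ell_2$ and $\ell_\infty$ operator norms at most $C_H$. The derivatives of $\bar f$ up to order three are at most $C_HT$. Moreover,*
$$\langle\nabla\bar f(\psi),\psi-\psi^*\rangle\ge c_HT|\psi-\psi^*|^2. \tag{6}$$

*Proof.* The spectral bounds follow from (1). For the $\ell_\infty$ bounds we use the decay of inverses of banded matrices [10]. Entries of $S$ vanish when the two observation times differ by more than $H$. With $L=\|S\|$, the matrix $(I-S/L)^j$ has at most $N(2jH+1)$ nonzero entries in each row. Its $\ell_\infty$ norm is thus at most $\sqrt{N(2jH+1)}\,(1-c_H)^j$. Summing the Neumann series bounds $S^{-1}$, and the same argument applies to principal submatrices. The derivative bounds follow from $\partial S^{-1}=-S^{-1}(\partial S)S^{-1}$.

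Because $S$ is affine, its derivative in the direction $\psi-\psi^*$ is $S-S^*$. Direct differentiation gives
$$\langle\nabla\bar f,\psi-\psi^*\rangle=\tfrac12\big\|S^{-1/2}(S-S^*)S^{-1/2}\big\|_F^2+\tfrac12d^T\big(S^{-1}+S^{-1}S^*S^{-1}\big)d .$$
We have $\|d\|^2\ge cT|D-D^*|^2$. The entries of $S-S^*$ control the other parameters as follows.

- Each pair of consecutive observations of asset $i$ gives the entry $-(\sigma_i^2-\sigma_i^{*2})$.
- Each observation of asset $i$ after the first gives the diagonal entry $n_a(\Gamma-\Gamma^*)_{ii}+2(\sigma_i^2-\sigma_i^{*2})$.
- Entries linking assets $i\ne j$ are nonnegative integer multiples of $(\Gamma-\Gamma^*)_{ij}$. The multipliers count shared times $\tau\ge2$, and their sum is at least $T-H$.

Hence $\|S-S^*\|_F^2+\|d\|^2\ge cT|\psi-\psi^*|^2$, and (6) follows. ∎

Define $g(\psi)=S^{-1}(\xi-d)$ and
$$\mathcal E=\max_{|\alpha|\le2}\ \sup_{\psi\in\mathcal K}\big\|\big(|\partial^\alpha g(\psi)|-\lambda/2\big)_+\big\|,$$
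where the absolute value and positive part are taken entrywise.

**Lemma 3.** *With probability at least $1-e^{-u}$, the bound (5) holds together with*
$$\max_{|\alpha|\le2}\sup_{\mathcal K}|\partial^\alpha(f^0-\bar f)|\le C_H\sqrt{Tu},\qquad \sup_{\mathcal K}\|g\|_\infty\le C_H\sqrt{u+\log T},$$
$$\mathcal E^2\le C_H\big(Te^{-c_H\lambda^2}+u\big).$$

*Proof.* Let $Z$ be a smooth random function on $\mathcal K$, and let $\|\cdot\|_q$ denote the $q$th moment norm. For $q\ge\dim\mathcal K+1$, Morrey's and Minkowski's inequalities give
$$\Big\|\sup_{\mathcal K}|Z|\Big\|_q\le C\sup_{\psi\in\mathcal K}\big(\|Z(\psi)\|_q+\|\nabla Z(\psi)\|_q\big). \tag{7}$$

Consider a derivative of $f^0-\bar f$ of order at most three. It is a centered quadratic form plus a linear form in the standard normal vector $S^{*-1/2}\xi$. The matrix has norm at most $C_H$ and the vector has norm at most $C_H\sqrt T$. By the Hanson–Wright inequality [23], its $q$th moment norm is at most $C_H(\sqrt{qT}+q)$. The first bound follows from (7) and Markov's inequality with $q=u+C$.

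By Lemma 2, each entry of $\partial^\alpha g$ with $|\alpha|\le3$ is normal, with absolute mean and standard deviation at most $C_H$. Let $\zeta_a=\max_{|\alpha|\le2}\sup_{\mathcal K}|\partial^\alpha g_a|$. Then (7) gives $\|\zeta_a\|_q\le C_H\sqrt q$, so $\Pr(\zeta_a>x)\le Ce^{-c_Hx^2}$. A union bound proves the second claim. We also obtain
$$\mathbb E\,\mathcal E^2\le\sum_a\mathbb E(\zeta_a-\lambda/2)_+^2\le C_HTe^{-c_H\lambda^2}.$$
Finally, $\mathcal E$ is a $C_H$-Lipschitz function of $S^{*-1/2}\xi$. Gaussian concentration [23] gives $\mathcal E\le\mathbb E\,\mathcal E+C_H\sqrt u$. The constants can be chosen so that each of the three bounds fails with probability at most $e^{-u}/4$. ∎

From now on we work on this event, and put
$$\omega=\lambda\sqrt s+\mathcal E,\qquad \delta=\sqrt{u/T}+\omega^2/T .$$
By (3), $\delta\le C_H/\sqrt Q$. Thus $\delta$ is smaller than any $c_H$ that we need.

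## B Elimination of the Jumps

In the variable $z$ the jumps are mean-shift outliers, as in [21]. With $w=J-J^*$,
$$f(\psi,J)=f^0(\psi)-w^Tg(\psi)+\tfrac12w^TS^{-1}w. \tag{8}$$
The next lemma shows that minimizing over $J$ changes the jump-free likelihood very little, even at the level of second derivatives.

**Lemma 4.** *For $\psi\in\mathcal K$ the function $f(\psi,\cdot)+P$ is $c_H$-strongly convex. Its minimizer $J(\psi)$ satisfies*
$$\|J(\psi)-J^*\|\le C_H\omega,\qquad \|J(\psi)-J(\psi')\|\le C_H\omega|\psi-\psi'| .$$
*The minimum value is $f^0(\psi)+P(J^*)+\varepsilon(\psi)$, where $|\varepsilon|$, $|\nabla\varepsilon|$ and the Lipschitz constant of $\nabla\varepsilon$ are at most $C_H\omega^2$.*

*Proof.* The function $P(J)+\frac\lambda{2\beta}\|J\|^2$ is convex, $\lambda/\beta\le1/Q$, and $S^{-1}\succeq c_HI$. This proves strong convexity.

At $J^*$ the gradient of $f$ in $J$ is $-g$. Hence there is a subgradient of $f+P$ whose entries have size at most $(|g_a|-\lambda)_+$ off $\operatorname{supp}J^*$, and at most $|g_a|+\lambda$ on it. Its norm is at most $2\omega$. Therefore $w=J(\psi)-J^*$ satisfies $\|w\|\le C_H\omega$.

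Next we bound the size of $E=\operatorname{supp}w$. For $a\in E\setminus\operatorname{supp}J^*$, optimality gives
$$|g_a-(S^{-1}w)_a|=\frac{\lambda\beta}{\beta+|w_a|}\ge\lambda-|w_a| .$$
So $\lambda/2\le(|g_a|-\lambda/2)_++|(S^{-1}w)_a|+|w_a|$. Summing squares yields $\lambda\sqrt{|E|}\le C_H\omega$. By the definition of $\mathcal E$,
$$\|(\partial^\alpha g(\psi''))_E\|\le\tfrac\lambda2\sqrt{|E|}+\mathcal E\le C_H\omega\qquad(|\alpha|\le2,\ \psi''\in\mathcal K). \tag{9}$$

Let $w'$ and $E'$ correspond to $\psi'$. The vector $w-w'$ is supported on $E\cup E'$. Strong monotonicity of the subdifferential, together with (9) for $E$ and $E'$, gives
$$c_H\|w-w'\|\le\big\|(g(\psi)-g(\psi'))_{E\cup E'}\big\|+\big\|(S(\psi)^{-1}-S(\psi')^{-1})w'\big\|\le C_H\omega|\psi-\psi'| .$$

By (8),
$$\varepsilon=P(J(\psi))-P(J^*)-w^Tg+\tfrac12w^TS^{-1}w .$$
The difference of penalties is at most $\lambda\|w\|_1\le\lambda\sqrt{|E|}\,\|w\|$ in absolute value. With (9), this gives $|\varepsilon|\le C_H\omega^2$. Since the minimizer is unique, Danskin's theorem gives
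$$\partial_j\varepsilon=-w^T\partial_jg+\tfrac12w^T(\partial_jS^{-1})w .$$
This is at most $C_H\omega^2$ in absolute value by (9). Its Lipschitz bound follows from the bound on $w-w'$ and from (9) with $|\alpha|=1,2$. ∎

Define the profile objective
$$\Phi(\psi)=\min_JF(\psi,J)=f^0(\psi)+\pi(\psi)+P(J^*)+\varepsilon(\psi).$$
Since $P\ge0$ and $\pi\ge-C$, Lemmas 3 and 4 imply
$$F(\psi,J)\ge\bar f(\psi)-T\qquad(\psi\in\mathcal K). \tag{10}$$

**Lemma 5.** *There is a point $\hat\psi$ interior to $\mathcal K_{2R}$ such that $\nabla\Phi(\hat\psi)=0$, $|\hat\psi-\psi^*|\le C_H\delta$, and*
$$\langle\nabla\Phi(\psi),\psi-\hat\psi\rangle\ge c_HT|\psi-\hat\psi|^2\qquad(\psi\in\mathcal K). \tag{11}$$
*The same statements hold for $f^0+\pi$ and $\hat\psi^0$.*

*Proof.* We have $\nabla\bar f(\psi^*)=0$, so (6) implies $\nabla^2\bar f(\psi^*)\succeq c_HT\,I$. By the bound on third derivatives, $\bar f$ is $c_HT$-strongly convex on a ball $\mathcal B\subset\mathcal K_{2R}$ with center $\psi^*$ and radius $\rho=c_H$.

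On $\mathcal B$, both $\nabla(\Phi-\bar f)$ and its Lipschitz constant are at most $C_H\delta T$. Thus $\Phi$ is $c_HT$-strongly convex there, and its outward radial derivative on the boundary is positive. Its minimizer $\hat\psi$ on $\mathcal B$ is therefore interior and lies within $C_H\delta$ of $\psi^*$. Strong convexity gives (11) on $\mathcal B$.

Now let $\psi\in\mathcal K\setminus\mathcal B$. The only unbounded parts of $\nabla\pi$ are the derivatives $((\alpha_o+1)\sigma_i^2-\beta_o)/\sigma_i^4$. For small $\sigma_i^2$ these have the same sign as $\sigma_i^2-\hat\sigma_i^2$. Hence $\langle\nabla\pi(\psi),\psi-\hat\psi\rangle\ge-C$. Using (6), $|\nabla\bar f|\le C_HT$, and Lemmas 3 and 4, we obtain
$$\langle\nabla\Phi(\psi),\psi-\hat\psi\rangle\ge c_HT\rho^2-C_H\delta T-C\ge c_HT .$$
Since $\mathcal K$ is bounded, this proves (11). The argument also applies with $\varepsilon=0$. ∎

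Set $\hat\theta=(\hat\psi,J(\hat\psi))$. By (11) and Lemma 4, it is the only stationary point and the unique minimizer of $F$ with $\psi\in\mathcal K$. This proves part 1 of Theorem 2.

The first bound of part 3 follows from Lemmas 3 and 5. For the second, apply (11) at $\hat\psi^0$, where $\nabla\Phi=\nabla\varepsilon$. This gives $|\hat\psi-\hat\psi^0|\le C_H\omega^2/T$.

## C Convergence of the Iterates

### C.1 Confinement and One-Step Estimates

The first lemma uses a connectedness argument familiar from majorization algorithms [12].

**Lemma 6.** *For all $k$ we have $\psi^{(k)}\in\mathcal K$ and $-CT\le F(\theta^{(k)})\le C_0T$.*

*Proof.* Join $\theta^{(k)}$ to $\theta^{(k+1)}$ by moving the four blocks in turn along line segments. We claim that $\mathcal G_k$ does not increase along this path. For $D$ and $J$ this follows from convexity. For $\Gamma_\tau=(1-\tau)\Gamma^{(k)}+\tau\Gamma^{(k+1)}$,
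$$\frac d{d\tau}\Big(\log\det\Gamma_\tau+\operatorname{tr}(\Gamma_\tau^{-1}\Gamma^{(k+1)})\Big)=-(1-\tau)\operatorname{tr}\big((\Gamma_\tau^{-1}\dot\Gamma_\tau)^2\big)\le0 .$$
The noise variances are the scalar case of this formula.

Consequently $F\le F(\theta^{(0)})\le C_0T$ along the whole path through the iterates. The noise variances stay positive. If the path left $\mathcal K$, it would pass through a point of $\mathcal K$ where one of the strict inequalities in Lemma 1 fails. At that point (10) gives $\bar f\le(C_0+1)T$, which contradicts Lemma 1.

The lower bound on $F$ follows from $S\succeq cI$. ∎

Define
$$\Delta_k=F(\theta^{(k)})-F(\theta^{(k+1)}),\qquad d_k=\|\theta^{(k+1)}-\theta^{(k)}\|_T,\qquad x_i=\frac{\sigma_i^{2,(k+1)}}{\sigma_i^{2,(k)}}-1 .$$
Lemma 6 gives $\sum_k\Delta_k\le CT$. It also gives $\|r\|\le C_H\sqrt T$ at every iterate, and by Lemma 4 the same bound holds at the points $(\psi,J(\psi))$. On the convex set where $\psi\in\mathcal K$ and $\|r\|\le C_H\sqrt T$, differentiation and Lemma 2 give
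$$T^{-1/2}|\nabla_\psi f(\theta)-\nabla_\psi f(\theta')|+\|\nabla_Jf(\theta)-\nabla_Jf(\theta')\|\le C_H\|\theta-\theta'\|_T. \tag{12}$$

**Lemma 7.** *For all $k$ we have $c\le1+x_i\le C$ and*
$$d_k^2+T\sum_ix_i^2\le C\Delta_k, \tag{13}$$
$$|\nabla_{D,\Gamma}F(\theta^{(k)})|\le C_H\sqrt T\,d_k,\qquad \partial_{\sigma_i^2}F(\theta^{(k)})=-\frac{m_ix_i}{2\sigma_i^{2,(k)}}, \tag{14}$$
$$\operatorname{dist}\big(0,\partial_JF(\theta^{(k+1)})\big)\le C_Hd_k. \tag{15}$$

*Proof.* Drop the index $k$ and mark the next iterate by $+$. The four steps reduce $\mathcal G_k$ by at least
$$cT|D^+-D|^2,\qquad \frac{m_0}2\sum_j(\chi_j-1-\log\chi_j),\qquad \sum_i\frac{m_i}2\big(x_i-\log(1+x_i)\big),\qquad c\|J^+-J\|^2,$$
where $\chi_j\in[b^{-2},b^2]$ are the eigenvalues of $\Gamma^{-1}\Gamma^+$. The total reduction is at most $\Delta_k\le CT$. Since $m_i\ge cT$, the third term confines $1+x_i$ to $[c,C]$. Then (13) follows.

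Gaussian conditioning gives
$$e(t):=\bar U(t)-D-J(t)=\Gamma\,(A^TS^{-1}r)(t),\qquad t\ge2,$$
so $\|e\|\le C_H\sqrt T$. Fisher's identity gives the second formula in (14), as well as
$$\nabla_DF=\big((T-1)\Gamma^{-1}+\sigma_D^{-2}I\big)(D-D^+),$$
$$\nabla_\Gamma F=\tfrac12\Gamma^{-1}\big(m_0(\Gamma-\Gamma^+)+\mathcal W(D^+,J)-\mathcal W(D,J)\big)\Gamma^{-1}.$$
The difference of the two $\mathcal W$ terms has norm at most
$$2\sqrt T\,\|e\|\,|D^+-D|+T|D^+-D|^2\le C_HT|D^+-D| .$$
This proves (14).

For a free coordinate $a=(i,t)$, optimality in the jump step reads
$$0\in\big[(\Gamma^+)^{-1}\big(D^+-D+J^+(t)-J(t)-e(t)\big)\big]_i+\lambda_a^{(k)}\,\partial|J_a^+| .$$
The vector of bracketed terms is within $C_Hd_k$ of the vector with entries $-[\Gamma^{-1}e(t)]_i$, which is $\nabla_Jf(\theta)$. By (12) it is also within $C_Hd_k$ of $\nabla_Jf(\theta^+)$. Finally, $|\lambda_a^{(k+1)}-\lambda_a^{(k)}|\le(\lambda/\beta)|J_a^+-J_a|$. These facts give (15). ∎

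Put $\Delta_{-1}=T$ and $\tilde\Delta_k=\Delta_{k-1}+\Delta_k$. Strong convexity in $J$, (13) and (15) give, for $k\ge1$,
$$\|J^{(k)}-J(\psi^{(k)})\|^2+F(\theta^{(k)})-\Phi(\psi^{(k)})\le C_H\Delta_{k-1}. \tag{16}$$
The bound on the first term also holds for $k=0$, since $\|J(\psi^{(0)})\|\le C_H\sqrt T$. Hence, by (12),
$$|\nabla_\psi F(\theta^{(k)})-\nabla\Phi(\psi^{(k)})|\le C_H\sqrt{T\Delta_{k-1}}\qquad(k\ge0). \tag{17}$$

### C.2 Lower Bound on the Noise Variances

The EM step slows down as a noise variance approaches zero. Monotonicity of $F$ alone does not give a lower bound that is uniform in $T$, because $f$ stays finite at $\sigma_i^2=0$. We use a second Lyapunov function, suggested by the interpretation of EM as mirror descent [15].

**Lemma 8.** *For all $i$ and $k$, $\sigma_i^{2,(k)}\ge c_H$.*

*Proof.* Combining (11), (13), (14) and (17) gives
$$\begin{aligned}\sum_i(\sigma_i^{2,(k)}-\hat\sigma_i^2)\,\partial_{\sigma_i^2}F(\theta^{(k)})&\ge c_HT|\psi^{(k)}-\hat\psi|^2-C_H\sqrt{T\tilde\Delta_k}\,|\psi^{(k)}-\hat\psi|\\&\ge-C_H\tilde\Delta_k .\end{aligned} \tag{18}$$
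Let $q_i=\hat\sigma_i^2/\sigma_i^{2,(k)}$ and
$$\mathcal V_k=\sum_i\frac{m_i}2(q_i-\log q_i).$$
Then $\mathcal V_0\le CT$ and $\mathcal V_k\ge cT\max_iq_i$. One iteration replaces $q_i$ by $q_i/(1+x_i)$. Using $\log(1+x)\le x$,
$$\mathcal V_{k+1}-\mathcal V_k\le\sum_i\frac{m_i}2(1-q_i)x_i+\sum_i\frac{m_i}2\,\frac{q_ix_i^2}{1+x_i}.$$
By (14), the first sum is the negative of the left side of (18). By (13), the second is at most $C\mathcal V_k\Delta_k/T$. Therefore
$$\mathcal V_{k+1}\le(1+C\Delta_k/T)\,\mathcal V_k+C_H\tilde\Delta_k .$$
Since $\sum_k\Delta_k\le CT$, the product of the factors $1+C\Delta_k/T$ is bounded independently of $H$ and $T$. Hence $\mathcal V_k\le C_HT$ and $q_i\le C_H$. As $\hat\sigma_i^2\ge1/(2R)$, the lemma follows. ∎

### C.3 Proof of Theorem 2, Part 2

By Lemmas 7 and 8, the full gradient satisfies $|\nabla_\psi F(\theta^{(k)})|\le C_H\sqrt{T\Delta_k}$. Then (11) and (17) give
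$$T|\psi^{(k)}-\hat\psi|^2\le C_H\tilde\Delta_k. \tag{19}$$
On the part of $\mathcal K$ where all $\sigma_i^2\ge c_H$, the gradient $\nabla\Phi$ is $C_HT$-Lipschitz. Thus $\Phi(\psi^{(k)})-\Phi(\hat\psi)\le C_H\tilde\Delta_k$.

Let $\Pi_k=F(\theta^{(k)})-F(\hat\theta)\ge0$. Adding (16) to the last bound, we find for $k\ge1$ that
$$\Pi_{k+1}\le\Pi_k\le C_H\tilde\Delta_k=C_H(\Pi_{k-1}-\Pi_{k+1}).$$
Therefore $\Pi_{k+1}\le(1-c_H)\Pi_{k-1}$. Since $\Pi_0\le CT$, we get $\tilde\Delta_k\le CTe^{-c_Hk}$ for all $k\ge0$. Now (16), (19) and the Lipschitz bound on $J(\psi)$ yield
$$\|\theta^{(k)}-\hat\theta\|_T+\sqrt{\tilde\Delta_k}\le C_H\sqrt T\,e^{-c_Hk}. \tag{20}$$
This proves part 2. ∎

### C.4 Proof of Theorem 2, Part 4

We use the primal-dual witness method in the form of [16]. Evaluate $S$ and $g$ at $\hat\psi$, and let $E=\operatorname{supp}J^*$. Let $\tilde J=J^*+w$ minimize $F(\hat\psi,\cdot)$ over vectors supported on $E$. Then
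$$(S^{-1})_{EE}\,w_E=g_E-v,\qquad v\in\partial P(\tilde J)_E .$$
The inverse of $(S^{-1})_{EE}$ is $S_{EE}-S_{EE^c}(S_{E^cE^c})^{-1}S_{E^cE}$. By Lemma 2, its $\ell_\infty$ norm is at most $C_H$. Lemma 3 and the additional condition on $\lambda$ give $\|g\|_\infty\le C_H\lambda/\sqrt Q$.

Since $\|v\|_\infty\le\lambda$, we first obtain $\|w\|_\infty\le C_H\lambda$. Hence $|\tilde J_a|\ge Q\beta/2$ on $E$. This improves the bound on $v$ to $\|v\|_\infty\le2\lambda/Q$, and so $\|w\|_\infty\le C_H\lambda/\sqrt Q$. Consequently
$$\|\nabla_Jf(\hat\psi,\tilde J)\|_\infty\le\|g\|_\infty+\|S^{-1}w\|_\infty\le\lambda/2 .$$
Thus $\tilde J$ also satisfies the optimality conditions off $E$. It follows that $\tilde J=\hat J$ and $\operatorname{supp}\hat J=E$.

For $k\ge Q\log T$, the right side of (20) is at most $C_H/\sqrt T$. So $J_a^{(k)}\ne0$ on $E$. Suppose that $J_a^{(k)}\ne0$ for some $a\notin E$. Then (12) gives
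$$|\partial_{J_a}F(\theta^{(k)})|\ge\lambda-|J_a^{(k)}|-\lambda/2-C_H\|\theta^{(k)}-\hat\theta\|_T\ge\lambda/4 .$$
On the other hand, (13), (15) and (20) bound this derivative by $C_H/\sqrt T$, a contradiction. ∎

### C.5 Proof of the Corollary

Take $u=\log T$, and note that $Q=T^{o(1)}$. Condition (3) holds for large $T$. With probability tending to one, Theorem 2 gives
$$|\psi^{(k_T)}-\hat\psi^0|\le T^{-1/2-\epsilon+o(1)}+T^{-1+o(1)} .$$
The matrix $\mathcal I_T=\nabla^2\bar f(\psi^*)$ has eigenvalues in $[c_HT,C_HT]$. It therefore suffices to prove the limit theorem for $\hat\psi^0$.

By Lemma 5, $|\hat\psi^0-\psi^*|\le T^{-1/2+o(1)}$. Taylor expansion with Lemmas 2 and 3 then gives
$$\mathcal I_T(\hat\psi^0-\psi^*)=-\nabla f^0(\psi^*)+O(T^{o(1)}).$$
After a rotation of the Gaussian variables, any unit linear combination of $\mathcal I_T^{-1/2}\nabla f^0(\psi^*)$ has the form $\sum_j\big(a_j(\eta_j^2-1)+b_j\eta_j\big)$ with independent standard normal $\eta_j$. Here $\sum_j(2a_j^2+b_j^2)=1$ and $\max_j|a_j|\le C_H/\sqrt T\to0$. The logarithm of its characteristic function is
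$$\sum_j\Big(-\mathrm ita_j-\tfrac12\log(1-2\mathrm ita_j)-\frac{t^2b_j^2}{2(1-2\mathrm ita_j)}\Big)\longrightarrow-\frac{t^2}2 .$$
The Cramér–Wold device completes the proof. ∎

### C.6 Proof of Theorem 1

Here the data and all hyperparameters are fixed, and Assumptions A and B are not imposed. Let $\gamma$ be the smaller of the least eigenvalues of $\Gamma$ and $K$. By (1), $S\succeq\gamma I$, so
$$F\ge\tfrac M2\log\gamma+\pi+P .$$
The term $\operatorname{tr}(W_o\Gamma^{-1})$ dominates $\log\gamma$ as $\gamma\to0$. It follows that the sublevel sets of $F$ are compact subsets of $\{\Gamma\succ0,\ \sigma_i^2>0\}$. Whatever the initial weights, (2) holds from the first iteration on, and the iterates then remain in one sublevel set.

On this set the proof of Lemma 7 applies with constants that depend on the data and hyperparameters. Together with the Lipschitz continuity of $\nabla(f+\pi)$, it gives
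$$\Delta_k\ge c\,d_k^2,\qquad \operatorname{dist}\big(0,\partial F(\theta^{(k+1)})\big)\le Cd_k .$$
The function $F$ is built from semialgebraic operations and the logarithm. It is thus definable in an o-minimal structure and has the KL property [7].

Theorem 2.9 of [3] concerns a sequence that satisfies these two inequalities for a lower semicontinuous KL function and has a subsequence along which the points and values converge. It states that such a sequence has finite length and converges to a critical point. Compactness and continuity supply the subsequence. ∎

## D Collapse of the Global Mode

*Proof of Theorem 3.* Constants may now depend on $R'$. Minimizers exist by the compactness shown in C.6. At a global minimizer no conditional step can reduce $\mathcal G_k$. Each step has a unique solution, so the point is fixed.

For an upper bound on $\min F$, take $D=0$, $\Gamma=I/T$, $\sigma_i^2=1/T$, and $J_a=z_a$ for all observations with $t\ge2$. By (1), $S\preceq S_K+5\Lambda/T$, where $S_K$ has rank at most $N$ and norm at most $\|K\|$. Hence
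$$\log\det S\le-M\log T+CT .$$
The residual $r$ is supported on the observations at $t=1$. Also, $S$ dominates a positive diagonal matrix whose entries at those observations are at least $c$. Thus $r^TS^{-1}r\le CT$. Finally $\pi\le CT$, and by the Cauchy–Schwarz inequality
$$P(J)\le\lambda\|z\|_1\le\lambda\,(\operatorname{tr}\Lambda)^{1/2}(z^T\Lambda^{-1}z)^{1/2}\le C\lambda T .$$
Altogether,
$$\min F\le-\tfrac M2\log T+C(1+\lambda)T. \tag{21}$$

For a lower bound, take any $\theta$ and define $\gamma$ as in C.6. Then $S\succeq\gamma I$ and $\pi\ge c/\gamma-C$. The principal submatrix of $S$ for the observations of asset $i$ after its first dominates $\Gamma_{ii}I$. By interlacing, at least $M_i-1$ eigenvalues of $S$ are at least $\Gamma_{ii}$. Therefore
$$F\ge-\frac M2\log T+\frac{M_i-1}2\log(T\Gamma_{ii})+\Big(\frac{M-M_i+1}2\log(T\gamma)+\frac c\gamma\Big)-C .$$
The expression in large parentheses is at least $-CT$, because $M\le NT$ and $\frac N2\log x+c/x$ is bounded below on $(0,1]$. Comparing with (21) and using $M_i-1\ge cT$, we obtain $\log(T\Gamma_{ii})\le C(1+\lambda)$ at every global minimizer. Summing over $i$ proves the theorem. ∎
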